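# Exact Bounds for Generic Linear Interval Systems and Generic Connected Polyhedra in Time Quasi-Polynomial in the Invisibility Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jansson calculated exact bounds for the solution set of a linear interval system in time polynomial in the number $p$ of orthants it meets. We replace $p$ by the invisibility number $\omega$, the largest number of points of a set no two of which are joined by a segment in the set. Always $\omega\le p$, and $\omega$ can be $1$ when $p=2^n$. For every $n\times n$ interval matrix and a generic right-hand side, we calculate exact bounds or prove singularity in time $(n+1)^{O(1+\log\omega)}$ times a polynomial in the input length. The principle extends to arbitrary systems of disjunctions of linear inequalities. Given $f$ inequalities in general position and a point in a bounded connected component of the feasible set, we optimize over that component, and decide membership in it, in time $f^{O(1+\log\omega)}$ times a polynomial, in any dimension. For such systems, neither general position nor the restriction to one component can be dropped unless NP = RP, and a cover by convex subsets may need $f^{\Omega(\log\omega)}$ members.

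## 1. INTRODUCTION

The solution set $\Sigma$ of a linear interval system consists of all solutions of $Ax=b$, where $A$ and $b$ range over an interval matrix $[A]$ and an interval vector $[b]$. Calculating exact bounds for its components is NP-hard [18]. Polynomial-time methods are known for special classes, such as interval M-matrices and systems with a diagonal center matrix; see [7, 14].

Oettli [15] observed that $\Sigma$ is a convex polyhedron within each orthant, and Rohn [17] described its convex hull by $2^n$ special solutions. Jansson [8] proved that $\Sigma$ is connected as soon as one of its connected components is bounded. He deduced that a search through the $p$ orthants meeting $\Sigma$ yields exact bounds or proves singularity (see also [9]), and he traced the hardness of the problem to the size of $p$.

However, $p$ depends on the coordinate system, and even a convex solution set can meet every orthant. We ask whether the work can be bounded by the nonconvexity of the set itself, when no decomposition into convex pieces is given.

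Two points *see* each other in a set $C$ if the segment between them lies in $C$. The *invisibility number* $\omega(C)$ is the largest number of points of $C$ no two of which see each other. It is at most the least number $\gamma(C)$ of convex sets with union $C$. In particular,
$$\omega(\Sigma)\le\gamma(\Sigma)\le p.$$
For closed planar sets, $\gamma=O(\omega^3)$ [13]. From dimension four on, $\gamma$ is not bounded by any function of $\omega$ [4, 10].

We prove the following results, where $L$ is the input length.

(a) For every $[A]$, every radius of $[b]$, and every center of $[b]$ outside finitely many hyperplanes, we obtain exact bounds or prove singularity in time $(n+1)^{O(1+\log\omega(\Sigma))}L^{O(1)}$.

(b) Let $S$ be the complement of a union of open convex polyhedra, given by $f$ inequalities in general position. Let a point of a bounded connected component $C$ of $S$ be given. In time $f^{O(1+\log\omega(C))}L^{O(1)}$ we minimize any linear or convex quadratic function over $C$, decide whether a second point lies in $C$, and if so join the two points by a path.

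Both methods are deterministic, need no knowledge of $\omega$, and take polynomial time for bounded $\omega$. The sets in (b) are the feasible sets of disjunctive linear programs and the free spaces of motion planning among polyhedral obstacles. Without restrictions, the path problem for them is PSPACE-hard [6], and general methods are exponential in the dimension [3]. The case $\omega=1$ is essentially covered by the ellipsoid method [5]. We know of no earlier polynomial bound in variable dimension even for $\omega=2$.

If $\omega$ is close to $p$, then Jansson's bound is better than (a), and the two methods can be run side by side. This is the situation when $\Sigma$ is bounded and all radii of $[A]$ are positive. For sparse radii, the gain can be exponential.

Several ideas are borrowed. Section 2 adapts Littlestone's optimal prediction algorithm [12], its use for listing predictors [2], and its extension to partial concepts [1]; compare also Yannakakis [22]. The use of locally nonconvex points to construct polygonal paths goes back to Tietze, Nakajima, and Valentine [20]. Storing only mutually invisible points is the idea of visibility roadmaps [19]. Our main step is to show that connectedness lets convex programming find all the sample points that the prediction algorithm needs.

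We write $[A]=[A^c-\Delta,A^c+\Delta]$ and $[b]=[b^c-\delta,b^c+\delta]$. An interval matrix is *regular* if all its members are nonsingular, and *singular* otherwise. Input data are rational, time is counted in bit operations, and logarithms are binary. The segment between $x$ and $y$ is $[x,y]$, and $\|\cdot\|$ is the Euclidean norm.

Section 2 contains the combinatorial properties used by both methods, and Section 3 the topological properties needed for (b). Section 4 proves (b) and shows its limits by examples. Section 5 proves (a), and Section 6 gives conclusions.

## 2. COMBINATORIAL PROPERTIES

Let $C\subseteq\mathbb R^n$ and $\omega=\omega(C)<\infty$. A *test* $e$ is a pair of sets $Y_e^+,Y_e^-\subseteq C$ such that no point of one sees a point of the other. In particular, the two sets are disjoint. We fix $M$ tests.

A *word* $w$ is a set of pairs $(e,s)$ with $s\in\{+,-\}$. We put
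$$Y(w):=\bigcap_{(e,s)\in w}Y_e^s,\qquad Y(\emptyset):=C.$$
The *rank* of a finite set $V\subseteq C$ is defined recursively. We put $\operatorname{rk}\emptyset=-1$. For $V\ne\emptyset$, $\operatorname{rk}V$ is the largest $r\ge0$ such that $r=0$, or some test $e$ has $\operatorname{rk}(V\cap Y_e^s)\ge r-1$ for both signs $s$. This is the Littlestone dimension of $V$. It is monotone under inclusion.

**LEMMA 2.1.** *Let $V\neq\emptyset$. Then $\operatorname{rk}V\le\log\omega$, and each test $e$ has a sign $s$ with $\operatorname{rk}(V\cap Y_e^s)<\operatorname{rk}V$.*

*Proof.* By induction, a set of rank at least $r$ contains $2^r$ pairwise invisible points: take $2^{r-1}$ of them on each side of the test in the definition. The second statement is the maximality of $r$. ■

Let $X\subseteq C$ be finite and nonempty, and put $d:=\operatorname{rk}X$. A word is *short* if it has at most $d+1$ elements. A point $x\in C$ is *known* if $X\cap Y(w)\ne\emptyset$ for every short word $w$ with $x\in Y(w)$.

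A *rule* $Z$ assigns a sign $Z_e$ to each test. A point *obeys* $Z$ if it lies in none of the sets $Y_e^{-Z_e}$. For each word $w$ with $|w|\le d$ and $V:=X\cap Y(w)\ne\emptyset$, we use Lemma 2.1 to choose a rule $Z=Z(w)$ with
$$\operatorname{rk}(V\cap Y_e^{-Z_e})<\operatorname{rk}V\qquad\text{for all }e. \tag{2.1}$$
Let $\mathcal Z$ be the set of these rules. It has at most $(2M+1)^d$ members. By the recursive definition of the rank, $d$ and $\mathcal Z$ can be calculated with $(2M+1)^{O(d+1)}|X|$ membership checks.

**THEOREM 2.2.** *Every known point obeys a rule in $\mathcal Z$.*

*Proof.* Let $x$ be known, and start with $w=\emptyset$. If $x$ does not obey $Z=Z(w)$, add to $w$ a pair $(e,-Z_e)$ with $x\in Y_e^{-Z_e}$, and repeat. Throughout, $x\in Y(w)$. By (2.1), each step lowers the rank of $X\cap Y(w)$. Unless the process stops first, this set becomes empty within $d+1$ steps, which is impossible because $x$ is known. ■

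It remains to find a set $X$ for which all relevant points are known.

## 3. TOPOLOGICAL PROPERTIES

Let $H$ be a family of $f$ affine functions on $\mathbb R^n$, partitioned into classes $H_1,\dots,H_m$. Distinct members of a class are *siblings*. Put
$$g_i(x):=\max_{h\in H_i}h(x),\qquad S:=\{x\mid g_i(x)\ge0,\ i=1,\dots,m\}. \tag{3.1}$$
Ordinary linear inequalities are classes with one member. The set $S$ is a finite union of convex polyhedra, so its connected components are closed and relatively open. Let $C$ be a bounded component.

A function $h\in H$ is *tight* at $x$ if $h(x)=0$. We assume *general position*:

(GP) At each point of $C$, the tight functions have linearly independent gradients.

This holds whenever the vector of constant terms avoids finitely many hyperplanes. At $x\in C$ we complete the tight functions to an affine coordinate system with origin $x$, the *local coordinates*. Neighborhoods of $x$ are taken to be boxes in these coordinates, so small that all other members of $H$ keep their signs. Thus tight functions can be raised or lowered independently.

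For each $h\in H$ we use the test
$$Y_h^+:=\{x\in C\mid h(x)=0,\ h'(x)<0\text{ for all siblings }h'\text{ of }h\},\qquad Y_h^-:=\{x\in C\mid h(x)<0\}.$$
It is a test, because a segment from $Y_h^+$ to $Y_h^-$ leaves $S$ immediately.

For a word $w$, let $Q(w)\subseteq\mathbb R^n$ be the convex set given by the corresponding equations and strict inequalities, so that $Y(w)=C\cap Q(w)$. Let $\bar Q(w)$ be obtained by making the inequalities weak. The finitely many connected components of $Y(w)$ are the *chambers* of $w$. For $F\subseteq H$, put
$$P(F):=\{x\mid h(x)\ge0\text{ for all }h\in F\}.$$

A point $x\in C$ is *plain* if $x\in Y_h^+$ for every tight $h$. For $x\in C$, let $c(x,w)$ be the set of $y\in Q(w)$ such that

- functions that are not tight at $x$ have the same sign at $y$ as at $x$;
- functions that are tight at $x$, and do not occur in the definition of $Q(w)$, are positive at $y$.

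This set is convex, and every member of $H$ has constant sign on it. Any point of $C\cap c(x,w)$ is plain.

**LEMMA 3.1.** *Let $x$ lie in the closure $\bar\Gamma$ of a chamber $\Gamma$ of $w$. Then:*

(i) *$c(x,w)$ is a nonempty subset of $\Gamma$, and its points see $x$.*

(ii) *There is $W\subseteq H$ with $|W|\le|w|$ and $x\in P(W)$ such that all points of $S\cap P(W)\cap\bar Q(w)$ near $x$ lie in $\bar\Gamma$.*

(iii) *If $x$ is plain, then $x\in\Gamma$.*

*Proof.* Let $U$ be a neighborhood of $x$. Tightness refers to $x$ throughout.

(i): Start at any point of $U\cap Y(w)$, and raise to positive values the tight functions not occurring in $Q(w)$. This motion stays in $S\cap Q(w)$ and ends in $c(x,w)$. Membership in $S$ depends only on signs. Hence $c(x,w)$ and $U\cap Y(w)$ lie in one chamber, which is $\Gamma$ because $\Gamma$ meets $U$. For $y\in c(x,w)$, the segment $[x,y]$ lies in $c(x,w)$ except possibly for $x$.

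(ii): Fix $y\in c(x,w)$. From each class involved in $w$, choose a function that is nonnegative at $y$. These functions form $W$. They are nonnegative at $x$, and $Q(w)$ requires none of them to be negative. Now take a point of $U\cap S\cap P(W)\cap\bar Q(w)$, and lower slightly the tight functions that $Q(w)$ requires to be negative. The new point lies in $Q(w)$. It lies in $S$, because the classes involved in $w$ are satisfied by $W$, and no sign changes in the other classes. So it lies in $U\cap Y(w)\subseteq\Gamma$.

(iii): The siblings of every tight function are negative on $U$, so every tight function is nonnegative on $U\cap S$. Hence $Q(w)$ requires none of them to be negative. Since $x\in\bar Q(w)$, we get $x\in U\cap Y(w)\subseteq\Gamma$. ■

From now on, $X$ is a finite nonempty set of plain points, with $d$ and $\mathcal Z$ as in Section 2. The *unexplored set* is
$$N:=\bigcup\{\bar\Gamma\mid \Gamma\text{ is a chamber of a short word, and }\Gamma\cap X=\emptyset\}.$$
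It is compact, and it is disjoint from $X$ by Lemma 3.1(iii). Every point of $C\setminus N$ is known.

We identify a rule $Z$ with the set $\{h\mid Z_h=+\}$. A *selection* at $x\in C$ consists of one tight function from each class with $g_i(x)=0$. If $\sigma$ is a selection at $x$, then the points of $P(\sigma)$ near $x$ lie in $C$.

**LEMMA 3.2.** *If $\sigma$ is a selection at $x\in C\setminus N$, then some $Z\in\mathcal Z$ satisfies $\sigma\subseteq Z$ and $x\in P(Z)$.*

*Proof.* Lower slightly all tight functions outside $\sigma$. The resulting point $\tilde x$ lies in $C\setminus N$, and in $Y_h^+$ for every $h\in\sigma$. By Theorem 2.2 it obeys some $Z\in\mathcal Z$. Therefore $\sigma\subseteq Z$ and $\tilde x\in P(Z)$. Functions negative at $x$ are negative at $\tilde x$, so $x\in P(Z)$. ■

Next we consider intersections of $C$ with facets of the obstacles. Let $T\subseteq H$ contain no two siblings. We identify $T$ with the word $\{(h,+)\mid h\in T\}$, and put $C_T:=C\cap\bar Q(T)$. We call $T$ *light* if
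$$\operatorname{rk}(X\cap Y(T))\le d-|T|.$$
The empty set is light, and light sets are short words. A *successor* of $T$ is a light set $T\cup\{h\}$ with $h\notin T$. A *sheet* of $T$ is a connected component of $C_T$ that contains a point of $X$.

**LEMMA 3.3.** *Let $T$ be light and $y\in C_T\setminus N$. Then $y$ lies in a sheet of $T$. If some class $H_i$ disjoint from $T$ has $g_i(y)=0$ and two members tight at $y$, then $y$ also lies in a sheet of a successor of $T$.*

*Proof.* Extend $T$ to a selection at $y$, and form $\tilde y$ as in Lemma 3.2. Then $[y,\tilde y]\subseteq C_T$ and $\tilde y\in Y(T)\setminus N$. So the chamber of $T$ containing $\tilde y$ meets $X$. This proves the first statement, and shows that $V:=X\cap Y(T)$ is nonempty.

Let $h,h'$ be the two tight members. Since $Y_{h'}^+\subseteq Y_h^-$, Lemma 2.1 shows that $V\cap Y_h^+$ or $V\cap Y_{h'}^+$ has smaller rank than $V$. Thus $T\cup\{h\}$ or $T\cup\{h'\}$ is light, and the first statement applies to it. ■

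A *chart* is a singleton $\{x\}$ with $x\in X$, or a nonempty polyhedron
$$P(Z\cup W)\cap\bar Q(w),\qquad Z\in\mathcal Z,\quad W\subseteq H,\quad |W|\le d+2,\quad |w|\le2d+2. \tag{3.2}$$
There are $|X|+f^{O(d+1)}$ charts. A chart need not be contained in $S$.

For nonempty convex polyhedra $P,P'$, let $\pi(P,P')$ be the pair $(u,x)\in P\times P'$ that minimizes first $\|u-x\|$ and then $\|u\|^2+\|x\|^2$. It is unique, and two convex quadratic programs give it in polynomial time [11]. By convexity, a pair that is locally optimal in this sense equals $\pi(P,P')$.

The next theorem is the basis of our method. It shows that unexplored points can be found as closest points between charts.

**THEOREM 3.4.** *Let $E$ be a sheet of a light set $T$, and suppose that no sheet of a successor of $T$ meets $N$. Let $K$ be the union of $X\cap E$ and of those sheets of successors of $T$ that lie in $E$.*

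(i) *If $E\cap N\ne\emptyset$, then there are charts $P,P'$ such that $(u,x)=\pi(P,P')$ satisfies $u\in K$, $x\in N$, and $[u,x]\subseteq E$.*

(ii) *If $E\cap N=\emptyset$ and $x\in E$, then there is a chart $P$ such that $(u,x)=\pi(P,\{x\})$ satisfies $u\in K$ and $[u,x]\subseteq E$.*

*Proof.* The set $K$ is compact, nonempty, and disjoint from $N$. Put $D:=E\cap N$ in case (i), and $D:=\{x\}$ in case (ii).

*Step 1: a shortest path is a segment.* A sheet of a successor that meets $E$ lies in $E$. By Lemma 3.3, every $y\in E\setminus(K\cup D)$ therefore has the following property:

(∗) Each class $H_i$ disjoint from $T$ with $g_i(y)=0$ has only one member tight at $y$.

So $E$ is convex near $y$. Take a shortest path in $E$ from $K$ to $D$, of length $r$. Its inner points avoid $K\cup D$. Hence it is locally straight, and is a segment. Among all $(u,x)\in K\times D$ with $[u,x]\subseteq E$ and $\|u-x\|=r$, choose one with least $\|u\|^2+\|x\|^2$. The inner points of this segment also satisfy (∗).

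If $r=0$, we are in case (ii), and Lemma 3.2 gives a chart containing $x$, as required. Assume $r>0$.

*Step 2: nearby segments stay in $E$.* For each $i$ such that $g_i$ vanishes somewhere on $[u,x]$, choose $h_i\in H_i$ as follows.

- If $H_i$ meets $T$, take its member in $T$.
- Otherwise, suppose that $g_i$ vanishes at an inner point. By (∗), $g_i$ equals a single function $h_i$ near that point. Since $g_i\ge0$ on the segment, $h_i$ vanishes on the whole segment. The inner zeros of $g_i$ thus form an open and closed subset of the open segment, so $g_i$ vanishes on $[u,x]$.
- In the remaining case, convexity shows that $g_i$ vanishes at exactly one endpoint. Take $h_i$ equal to $g_i$ on the segment near that endpoint. Then $h_i$ is positive at the other endpoint.

These functions give selections $\sigma_u$ at $u$ and $\sigma_x$ at $x$. A member of one selection either belongs to the other or is positive at the opposite endpoint. The remaining $g_i$ are positive on $[u,x]$. Consequently, for $u'$ near $u$ and $x'$ near $x$,
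$$u'\in P(\sigma_u)\cap\bar Q(T),\quad x'\in P(\sigma_x)\cap\bar Q(T)\quad\Longrightarrow\quad[u',x']\subseteq E. \tag{3.3}$$

*Step 3: the chart at $u$.* If $u\in X$, put $P:=\{u\}$. Otherwise $u$ lies in a sheet of a successor $T'$. Lemma 3.2 gives $Z\supseteq\sigma_u$ with $u\in P(Z)$, and we put $P:=P(Z)\cap\bar Q(T')$. In both cases $u\in P\subseteq P(\sigma_u)\cap\bar Q(T)$, and the points of $P$ near $u$ lie in $K$.

*Step 4: the chart at $x$.* In case (ii), put $P':=\{x\}$. In case (i), Lemma 3.2 does not apply at $x$, so we first move along one coordinate axis.

The polyhedron $\Lambda:=P(\sigma_x)\cap\bar Q(T)$ contains $[u,x]$. Near $x$ it is given by sign conditions on individual local coordinates. Write $u-x$ as a sum of vectors along the local coordinate axes. One summand $v$ has positive scalar product with $u-x$. For small $\varepsilon>0$, the point $x':=x+\varepsilon v$ lies in $\Lambda$ and satisfies $\|u-x'\|<r$. By (3.3) and the minimality of $r$, we have $x'\in E\setminus N$.

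At most one member of $H$ has different signs at $x$ and $x'$. Hence some selection at $x'$ contains all but at most one member of $\sigma_x$. Lemma 3.2 gives $Z'\in\mathcal Z$ with $|\sigma_x\setminus Z'|\le1$ and $x'\in P(Z')$. Functions negative at $x$ are negative at $x'$, so $x\in P(Z')$.

Since $x\in N$, it lies in some $\bar\Gamma\subseteq N$, where $\Gamma$ is a chamber of a short word $w$. Take $W$ from Lemma 3.1(ii), and put
$$P':=P(Z'\cup\sigma_x\cup W)\cap\bar Q(w\cup T).$$
This is a chart with $x\in P'\subseteq\Lambda$. Its points near $x$ lie in $E\cap\bar\Gamma\subseteq D$.

*Step 5.* By Steps 2–4, every pair in $P\times P'$ near $(u,x)$ lies in $K\times D$ and spans a segment in $E$. The choice in Step 1 makes $(u,x)$ locally optimal. Hence $(u,x)=\pi(P,P')$. ■

## 4. THE METHOD

Whether a segment lies in $S$ can be checked in polynomial time, by minimizing each $g_i$ along it. Since charts may reach into other components of $S$, we also need to confirm that a calculated point lies in $C$. The following procedure does this.

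```
Procedure LINK(x, T)
  while x sees no point of X in S do
    look for a chart P and a successor T' of T such that
      (u,x) = π(P,{x}) has u ∈ Q̄(T') and [u,x] ⊆ S;
    if there are none then return failure;
    x := u;  T := T';
  end
  return success
```

The loop makes at most $d+1$ moves. We call $x$ *linked* if LINK$(x,T)$ succeeds for some light $T$ with $x\in S\cap\bar Q(T)$. A linked point lies in $C$, and LINK gives a polygonal path from it to $X$.

**LEMMA 4.1.** *Let $x$ lie in a sheet $E$ of a light set $T$. If no sheet of a light set containing $T$ meets $N$, then* LINK$(x,T)$ *succeeds.*

*Proof.* By Theorem 3.4(ii), either $x$ sees a point of $X$ or a move is available. Whichever move is made, $[u,x]\subseteq S\cap\bar Q(T)$. Thus $u\in E$, and $u\notin N$. By Lemma 3.3, $u$ lies in a sheet of $T'$. So the hypotheses hold again, and the procedure never fails. ■

```
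Algorithm CHART SEARCH
Input:  H_1, ..., H_m and a point x⁰ ∈ C;
Output: a set X of plain points, and its rules

  X := {y} for some y ∈ c(x⁰, ∅);
  repeat
    calculate d, the rules, the light sets, and the charts;
    for all charts P, P' and all short words w do
      (u,x) := π(P,P');
      if u is linked, [u,x] ⊆ S, and c(x,w) ≠ ∅ then
        calculate y ∈ c(x,w) by linear programming;
        if [x,y] ⊆ S and y sees no point of X ∩ Q(w)
          then add y to X and leave the for loop;
    end
  until no point was added
```

**THEOREM 4.2.** *Let $C$ be a bounded connected component of the set* (3.1), *let* (GP) *hold, and let $x^0\in C$ be given. Put $\omega=\omega(C)$. Each of the following is done in time $f^{O(1+\log\omega)}L^{O(1)}$.*

(i) CHART SEARCH *terminates, and then $N=\emptyset$.*

(ii) *For a given point $x$, we decide whether $x\in C$, and if so calculate a polygonal path in $C$ from $x^0$ to $x$.*

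(iii) *For a given linear or convex quadratic function, we calculate an exact minimizer over $C$. In particular, we obtain exact bounds for every coordinate on $C$.*

*Proof.* (i): Every added point is plain and lies in $C$. Points added with the same word are pairwise invisible, so there are at most $\omega$ of them. Since $d\le\log\omega$ at all times,
$$|X|\le1+\omega(2f+1)^{1+\log\omega}.$$
The set $c(x,w)$ is described by sign conditions on the input functions alone. Hence the points of $X$ have size polynomial in $L$, and so do the pairs $\pi(P,P')$. Each move of LINK is an orthogonal projection onto the affine hull of a face of a chart. This is an affine map of polynomial size, so the lengths of the numerators and of a common denominator grow only additively. The time bound follows.

Suppose that $N\neq\emptyset$ at the start of a pass. Then $C$ is a sheet of $\emptyset$ that meets $N$. Choose a largest light set $T$ having a sheet $E$ that meets $N$. Theorem 3.4(i) gives charts $P,P'$ and a pair $(u,x)$ with $x\in N$ and $[u,x]\subseteq S$. The point $u$ is linked, either because $u\in X$ or by Lemma 4.1 and the maximality of $T$.

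Now $x\in\bar\Gamma$ for a chamber $\Gamma$ of a short word $w$ with $\Gamma\cap X=\emptyset$. By Lemma 3.1(i), the point $y$ exists, sees $x$, and lies in $\Gamma$. It sees no point of $X\cap Q(w)$, since such a point would lie in $\Gamma$. Therefore the pass adds a point. So $N=\emptyset$ at termination.

(ii): By Lemma 4.1, LINK$(x,\emptyset)$ now succeeds exactly when $x\in C$. Each point of $X$ received a path to $x^0$ or to an earlier point of $X$ when it was added. We concatenate these paths.

(iii): Let $x^*$ have least norm among the minimizers over $C$. By Lemma 3.2, some $P(Z)$ with $Z\in\mathcal Z$ contains $x^*$, and its points near $x^*$ lie in $C$. By convexity, $x^*$ is the unique minimizer of least norm over $P(Z)$. For each $Z\in\mathcal Z$ we calculate this minimizer if it exists, discard it if it is not in $C$, and take the best remaining point. ■

Three examples show the limits of the theorem. In the first two, $\varphi$ is a formula in conjunctive normal form with at most one satisfying assignment, and its literals are read as the functions $\pm x_j$. Satisfiability of such formulas cannot be decided in polynomial time unless NP = RP [21].

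*General position is needed, even for convex sets.* Impose $0\le t\le1$, $-t\le x_j\le t$, and $\max(x_j,-x_j)\ge t$. For each clause, require that some literal be at least $t$. The feasible set is the origin or a segment starting there, so $\omega=1$. The maximum of $t$ is $1$ exactly when $\varphi$ is satisfiable.

*The restriction to one component is needed.* Within the box $|x_j|\le2$, $|t|\le2$, impose $|t|\ge1$ and $\max(-t,\,x_j-1,\,-x_j-1)\ge0$. For each clause, require that $-t$ or some literal be nonnegative. Then $S$ consists of one box with $t\le-1$ and, if $\varphi$ is satisfiable, one box with $t\ge1$. This structure persists under a small perturbation of the constants into general position. So maximizing $t$ over all of $S$ is hard although $\omega(S)\le2$.

*Covers by convex subsets cannot give a smaller order of exponent.* We combine the notched polytopes of [4, 10] with a rank argument. Let $q$ be an odd prime. Let $G$ be the graph on the $q^2$ points $u$ of the projective plane over $\mathbb F_q$ with $u\cdot u\ne0$, in which orthogonal points are adjacent. The incidence matrix of the plane has singular values $q+1$ and $\sqrt q$. Hence an independent set $I$ satisfies
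$$\frac{(q+1)|I|^2}{q^2+q+1}\le\sqrt q\,|I|,$$
which gives $|I|\le2q^{3/2}$. With one variable for each vertex, define $S_q$ by
$$x\ge0,\qquad\sum_ux_u\le1,\qquad\min(2x_u+x_v,\ x_u+2x_v)\le\tfrac75\quad\text{for all edges }uv.$$
This set is star-shaped about $0$.

Call $u$ a *leader* of $x\in S_q$ if $2x_u+x_{u'}>\frac75$ for some neighbor $u'$. Then $x_u>\frac25$, and $x_u>x_v+\frac25$ for all $v\ne u,u'$. Two distinct leaders $u,v$ must therefore have $u'=v$ and $v'=u$, since otherwise $x_u+x_v>\frac65$. But this violates the constraint of the edge $uv$. So each point has at most one leader. If two points do not see each other, their segment violates an edge constraint, and their leaders are the ends of that edge.

To a point of the $k$-fold product $S_q^k$, assign the tensor product of vectors representing its $k$ leaders, using any vertex where there is no leader. Pairwise invisible points receive pairwise orthogonal tensors, none orthogonal to itself. These are linearly independent, so $\omega(S_q^k)\le3^k$.

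On the other hand, $S_q$ contains all unit vectors, but not the midpoint of two adjacent ones. A convex subset of $S_q^k$ thus contains at most $(2q^{3/2})^k$ of the $q^{2k}$ tuples of unit vectors. Hence $\gamma(S_q^k)\ge(\sqrt q/2)^k$, while $f\le2kq^3$. For large $q$ and $k\le q$, this gives $\gamma\ge f^{\Omega(\log\omega)}$. The argument is unchanged if the constraints are relaxed slightly into general position.

## 5. THE METHOD FOR LINEAR INTERVAL SYSTEMS

Theorem 4.2 does not apply directly to $\Sigma$. One row can have exponentially many linear pieces, and different rows bend along the same hyperplanes $x_j=0$, so (GP) can fail. We use Section 2 with other tests, and need only linear programming.

Put
$$r_i(x):=(A^cx-b^c)_i,\qquad\rho_i(x):=(\Delta|x|+\delta)_i.$$
A *side* is a pair $a=(i,s)$ with $s=\pm1$, and its opposite is $\bar a=(i,-s)$. With $g_a:=\rho_i-sr_i$, the theorem of Oettli and Prager [16] reads
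$$\Sigma=\{x\mid g_a(x)\ge0\text{ for all sides }a\}.$$
For $z\in\{-1,0,1\}^n$, the affine function
$$h_{a,z}(x):=\sum_j\Delta_{ij}z_jx_j+\delta_i-sr_i(x)$$
is at most $g_a(x)$. Substituting $-sr_i=\rho_i$ shows that
$$g_{\bar a}(x)=0\quad\Longrightarrow\quad h_{a,z}(x)\ge0\ \text{ for all }z. \tag{5.1}$$

We take $C=\Sigma$ in Section 2. For each side $a=(i,s)$ and each $j$ with $\Delta_{ij}>0$, we use the test
$$Y_{a,j}^\pm:=\{x\in\Sigma\mid g_a(x)=0,\ \pm x_j>0\}.$$
It is a test, because $g_a$ is negative at the midpoint of a point of $Y_{a,j}^+$ and a point of $Y_{a,j}^-$. There are at most $2n^2$ tests.

For a rule $Z$, let $h_a^Z:=h_{a,z}$, where $z_j=Z_{a,j}$ if $\Delta_{ij}>0$, and $z_j=0$ otherwise. If $x\in\Sigma$ obeys $Z$ and $g_a(x)=0$, then $h_a^Z(x)=0$. Given $X$, put
$$\mathcal H_a:=\{h_a^Z\mid Z\in\mathcal Z\}\cup\{h_{a,0}\}.$$

**LEMMA 5.1.** *Let $[A]$ be regular. Suppose that $x\in\Sigma$, $g_a(x)>0$, and $h(x)\le0$ for all $h\in\mathcal H_a$. Then a point of $\Sigma$ that is not known can be calculated from $x$ in polynomial time.*

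*Proof.* Let $a=(i,s)$. Choose $A\in[A]$ and $b\in[b]$ with $Ax=b$. Let $\ell$ be the line on which all equations of this system except the $i$th hold. On $\ell$, the set $\Sigma$ is given by $g_a\ge0$ and $g_{\bar a}\ge0$.

Since $\Sigma$ is bounded, the component of $x$ in $\ell\cap\Sigma$ is a segment. Just beyond each end, one of the two functions is negative. By convexity, it is not the same function at both ends. So the segment is $[x^-,x^+]$ with $g_{\bar a}(x^-)=0$ and $g_a(x^+)=0$, and $x\ne x^+$.

Suppose that $x^+$ is known. By Theorem 2.2, some $h\in\mathcal H_a$ vanishes at $x^+$. By (5.1), $h(x^-)\ge0$. Replacing row $i$ of $A$ by the gradient of $-sh$ gives a member of $[A]$, which is nonsingular. So $h$ is not constant on $\ell$. It follows that $h(x)>0$, a contradiction. Thus $x^+$ is the required point. ■

We now define a family $\mathcal P$ of convex polyhedra. Choose a side $a=(k,s)$, a function $h\in\mathcal H_a$, a rule $Z\in\mathcal Z$, an index $j$, and a sign $\theta$. Let $Z'$ arise from $Z$ by giving the sign $\theta$ to all tests with column index $j$. The corresponding member of $\mathcal P$ is given by
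$$\begin{aligned}
h_{(i,1)}^{Z'}(x)\ge0,\quad h_{(i,-1)}^{Z'}(x)&\ge0&&(i<k),\\
sr_k(x)\ge0,\quad h(x)&\ge0,\\
r_i(x)&=0&&(i>k).
\end{aligned} \tag{5.2}$$
Every member of $\mathcal P$ is contained in $\Sigma$.

```
Algorithm EXACT HULL
Input:  [A], [b];
Output: the family 𝒫, or the message that [A] is singular

  if Aᶜ is singular then STOP: [A] is singular;
  X := {solution of Aᶜx = bᶜ};
  repeat
    calculate d, the rules, and 𝒫;
    if some P ∈ 𝒫 is unbounded then STOP: [A] is singular;
    (A) if some P ∈ 𝒫 contains a point that is not known
          then add this point to X;
    (B) else if some P ∈ 𝒫, built with a and h, contains a point x
          with g_a(x) > 0, h(x) = 0, and h'(x) ≤ 0 for all h' ∈ ℋ_a
          then carry out the construction of Lemma 5.1;
            if it gives a point that is not known
              then add this point to X
              else STOP: [A] is singular;
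  until neither (A) nor (B) applies
```

For (A), we test whether $P\cap Y(w)\ne\emptyset$ for each short word $w$ with $X\cap Y(w)=\emptyset$. On $P$, the equation $g_a=0$ is equivalent to $g_a\le0$, which becomes linear with auxiliary variables $v\ge\pm x$. For (B), let $h=h_{a,z}$. Given $h(x)=0$, we have $g_a(x)>0$ exactly when $\Delta_{kj}(|x_j|-z_jx_j)>0$ for some $j$. Thus both steps consist of linear programs.

We use the following theorem of Rohn [17]. *If $[A]$ is regular, then for every $s\in\{-1,1\}^n$ the equations $r_i(x)=s_i\rho_i(x)$, $i=1,\dots,n$, have a unique solution, and these solutions have the same convex hull as $\Sigma$.* We call them the *corners* of the system.

For $1\le k\le n$ and $0\le\tau\le1$, the *subsystem* $(k,\tau)$ is obtained by multiplying the rows of $\Delta$ and $\delta$ by $1,\dots,1,\tau,0,\dots,0$, with $\tau$ in position $k$. The subsystems increase from the midpoint system to the given system, and $(k,1)$ equals $(k+1,0)$.

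We call $b^c$ *generic* if the following two conditions hold.

(G1) If $r_i(x)\in\{-\rho_i(x),0,\rho_i(x)\}$ for $n-1$ indices $i$, then $x$ has at most one zero coordinate. If this holds for all $i$, then $x$ has no zero coordinate.

(G2) If $A^c$ is nonsingular and $[A]$ is singular, then $b^c$ is not in the range of $A^*$. Here $A^*$ is a fixed singular matrix in the first singular subsystem, which exists by compactness.

Once signs are fixed, a violation of (G1) is a solvable linear system with more equations than unknowns. Hence, for given $[A]$ and $\delta$, the nongeneric $b^c$ lie in finitely many hyperplanes.

**THEOREM 5.2.** *Let* (G1) *hold, and suppose that* EXACT HULL *leaves its loop because neither* (A) *nor* (B) *applies. Then every corner of every regular subsystem is known and lies in a member of $\mathcal P$.*

*Proof.* We use induction on $k$. Fix signs $s_1,\dots,s_k$, and put $a=(k,s_k)$. Let $J$ be the interval of those $\tau$ for which $(k,\tau)$ is regular; we may assume $0\in J$. For $\tau\in J$, let $x(\tau)$ be the corresponding corner. It is unique and locally bounded in $\tau$, and is therefore continuous. Put
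$$\phi(\tau):=\max_{h\in\mathcal H_a}h(x(\tau)).$$
Call $\tau$ *good* if $x(\tau)$ is known and $\phi(\tau)\ge0$. The value $0$ is good: $x(0)$ is the midpoint solution or a corner of $(k-1,1)$, and $h_{a,0}(x(0))=\delta_k\ge0$.

Let $\tau_0\in J$ lie in the closure of the good values. By (G1), there are an index $j$ and a neighborhood $U$ of $\tau_0$ on which all coordinates of $x(\tau)$ other than the $j$th have constant nonzero signs. Choose a good $\tau_1\in U$, and a rule $Z\in\mathcal Z$ obeyed by $x(\tau_1)$.

For $\tau\in U$, choose $\theta$ with $\theta x_j(\tau)\ge0$, and form $Z'$. Then $h_{(i,s_i)}^{Z'}(x(\tau))=0$ for $i<k$, and the opposite inequalities hold by (5.1). Also $s_kr_k=\tau\rho_k\ge0$ at $x(\tau)$. This proves:

(∗∗) If $\tau\in U$, $h\in\mathcal H_a$, and $h(x(\tau))\ge0$, then $x(\tau)$ lies in a member of $\mathcal P$ built with $a$ and $h$.

By continuity, $\phi(\tau_0)\ge0$. We claim that $\phi\ge0$ near $\tau_0$. Only the case $\phi(\tau_0)=0$ needs proof. Let $h$ attain the maximum at $\tau_0$. By (∗∗), and because (B) does not apply, $g_a(x(\tau_0))=0$. By (G1), $x(\tau_0)$ then has no zero coordinate, so $g_a$ is affine near it. Since $h\le g_a$ with equality at this point, $h=g_a$ nearby. As $x(\tau)\in\Sigma$, the claim follows.

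By (∗∗), $x(\tau)$ lies in a member of $\mathcal P$ for all $\tau$ near $\tau_0$. It is known, because (A) does not apply. So a neighborhood of $\tau_0$ is good. The good values are therefore open and closed in $J$, and they fill $J$. The argument also places every $x(\tau)$ in a member of $\mathcal P$. ■

**THEOREM 5.3.** *Let $[A]$ and $\delta\ge0$ be arbitrary, let $b^c$ be generic, and put $\omega=\omega(\Sigma)$.*

(i) EXACT HULL *terminates in time $(n+1)^{O(1+\log\omega)}L^{O(1)}$.*

(ii) *It reports singularity if and only if $[A]$ is singular.*

(iii) *If $[A]$ is regular, then $\operatorname{conv}\Sigma=\operatorname{conv}\bigcup\mathcal P$. Hence linear programming over the members of $\mathcal P$ gives exact bounds for every coordinate, or any given linear function, within the same time bound.*

(iv) *If $[A]$ is regular, then convexity of $\Sigma$ can be decided in polynomial time.*

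*Proof.* (i): Each added point lies in a set $Y(w)$ that did not meet $X$ before, with $|w|\le1+\log\omega$. So at most $(4n^2+1)^{1+\log\omega}$ points are added. Each pass solves $(n+1)^{O(d+1)}$ linear programs. Their data come from the input alone, so all points have polynomial size.

(ii): A regular system has a bounded solution set. Together with Lemma 5.1, this shows that every report of singularity is correct.

Conversely, suppose that $[A]$ is singular and no report is made. Then all members of the final family $\mathcal P$ are bounded. For $0\le\lambda<1$, the matrix $A_\lambda:=A^c+\lambda(A^*-A^c)$ belongs to a regular subsystem. By Rohn's theorem and Theorem 5.2, $A_\lambda^{-1}b^c$ lies in the bounded set $\operatorname{conv}\bigcup\mathcal P$. An accumulation point as $\lambda\to1$ solves $A^*x=b^c$, contrary to (G2).

(iii): The union of $\mathcal P$ lies in $\Sigma$ and contains all corners, by Theorem 5.2. Rohn's theorem gives the statement.

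(iv): Run the algorithm as long as $d=0$, which takes polynomial time. If $d$ becomes positive, then $\omega\ge2$. Otherwise $\mathcal Z$ has a single member $Z$, which all corners obey. By (5.1), they lie in the convex set $\{x\mid h_a^Z(x)\ge0\text{ for all }a\}\subseteq\Sigma$. Rohn's theorem shows that this set equals $\Sigma$. ■

As an example, let $A^c=I-B$, where $B$ has arbitrary signs, and suppose that
$$\|B\|_\infty\le\tfrac18,\qquad\|\Delta\|_\infty\le\tfrac18,\qquad\|b^c\|_\infty\le\tfrac18,\qquad\delta=(1,\dots,1)^T.$$
Let the diagonal of $\Delta$ be positive, and let its other nonzero entries lie in $l$ columns. The origin is an interior point of $\Sigma$. So every variable changes sign, every column is uncertain, and $p=2^n$.

All $x\in\Sigma$ satisfy $\|x\|_\infty\le\frac32$, and hence $|(Bx+b^c)_i|<1$. In the inequality of side $(i,s)$, we may therefore replace $\Delta_{ii}|x_i|$ by $\Delta_{ii}sx_i$ without changing $\Sigma$. The new inequality is stronger, agrees with the old one for $sx_i\ge0$, and holds automatically on $\Sigma$ for $sx_i<0$. Thus $\Sigma$ is a union of $2^l$ convex polyhedra, and $\omega\le2^l$. For fixed $l$ and generic $b^c$, EXACT HULL takes polynomial time without being given this decomposition.

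In contrast, suppose that $\Sigma$ is bounded and all entries of $\Delta$ are positive. Every open orthant meeting $\Sigma$ contains a point of $\Sigma$ at which some $g_a$ vanishes. Two such points with the same side, in different orthants, do not see each other. So $\omega$ is at least the number of these orthants divided by $2n$. In this case the orthant count already measures the nonconvexity.

## 6. CONCLUSIONS

For linear interval systems with generic right-hand side, the work of calculating exact bounds is quasi-polynomial in the dimension and the number of pairwise invisible solutions, however many orthants are met. A corresponding bound holds for optimization and path finding in a bounded component of any polyhedral set in general position, once one point of the component is given. In both cases no decomposition is supplied: the algorithm finds the polyhedra it needs by exploiting connectedness.

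Two questions remain open. We do not know whether the bounds can be made polynomial in $\omega$. For general polyhedral sets, the last example of Section 4 shows that such a method could not proceed by listing a convex cover. We also do not know whether genericity can be removed from Theorem 5.3 for regular interval matrices.
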